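\documentclass[aps,prx,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ot}{\otimes}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SP}{\mathrm{conv(STAB)}}

\begin{document}

\title{A stabilizer optimizer theorem for Clifford channels, and squashed magic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a stabilizer optimizer theorem for qudits of prime dimension $d$. Take any state of $N$ copies of a register and any number of finite-dimensional quantum memories. We construct a random stabilizer state on two copies of the register (four if $d\equiv3 \bmod 4$), with new memories. On average and per copy, it has the same conditional von Neumann entropies at the input, and no larger ones at the output of every Clifford channel. This gives a finite formula for the optimal many-copy constant in every linear entropic uncertainty relation among Clifford channels, and in particular among Pauli measurements, with or without memories. One copy does not suffice in general. The proof extends the stabilizer group of a state to a nested family of Pauli subgroups that obeys an exact uncertainty principle. The deficit in this principle defines the squashed magic, a monotone under stabilizer operations that is faithful, additive, strongly superadditive and asymptotically continuous on all mixed states. As a consequence, the number of resource qudits per copy needed to prepare many copies of a state by stabilizer operations equals the convex roof of its stabilizer nullity.
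\end{abstract}

\maketitle

\section{Introduction}

Stabilizer states are specified by commuting Pauli operators, so questions about them reduce to linear algebra over a finite field. This underlies most quantum error-correcting codes~\cite{Gottesman97} and the classical simulation of Clifford circuits~\cite{Gottesman98}. It also makes non-stabilizerness, or magic, the resource consumed in fault-tolerant computation~\cite{BK05,Veitch14}. In several respects stabilizer states are the discrete counterparts of bosonic Gaussian states. They obey a Hudson theorem~\cite{Gross06}, and they are the limits in a quantum central limit theorem~\cite{BGJ23}.

Gaussian states are extremal in two different senses. They \emph{maximize} entropies at a fixed covariance matrix~\cite{WGC06}. They also \emph{minimize} the output entropies of important Gaussian channels~\cite{GHG15}, and weighted sums of such entropies conditioned on a quantum memory~\cite{DPT21}. Results of the second kind are called optimizer theorems, and they supply sharp constants in entropy inequalities. Bu~\cite{Bu24} established the first kind of extremality for stabilizer states, with the stabilizer group in the role of the covariance matrix. That work also proved uncertainty principles for ranks that only stabilizer states saturate, and it asked what happens for other entropies and in the presence of memory.

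In this work, we prove the second kind of extremality. The obvious formulation is false. Measure a qutrit in its four stabilizer bases. For a stabilizer state the four entropies sum to at least $3\log3$, whereas $(\ket1-\ket2)/\sqrt2$ gives $4\log2$. Sharp uncertainty relations for Pauli measurements have accordingly been found case by case: for two bases~\cite{MU88,Berta10,NKG11}, for anticommuting observables~\cite{WW08}, and for certain mutually unbiased bases in square dimension~\cite{BW07}. For general families the available bounds need not be tight, with or without memory~\cite{LMF15,Coles17,BSW19}.

We show that stabilizer states become optimal once two copies of the register are allowed (four if $d\equiv3\bmod4$), and that further copies never help. One random stabilizer state does at least as well as a given state for all Clifford channels and all groupings of the memories simultaneously. This determines the optimal many-copy constant of every linear von Neumann uncertainty relation among such channels. With one memory, or two separate memories, it also determines the one-copy constant.

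The proof attaches to each state a flag of Pauli subgroups that starts at its stabilizer group. Flags belonging to disjoint memories commute in a precise sense. We use the deficit in this uncertainty principle to measure magic. Among the standard measures, the mana is additive but requires odd $d$ and is not faithful~\cite{Veitch14}, the relative entropy of magic is faithful but not additive~\cite{Deckers26}, and the stabilizer nullity and stabilizer R\'enyi entropies are designed for pure states~\cite{Beverland20,LOH22}. Our measure is faithful, additive, strongly superadditive and asymptotically continuous on all states. We know of no published magic monotone with all four properties. It leads to a single-letter formula for the cost of preparing a mixed state.

Several ingredients come from earlier work. For classical random variables, subgroups are known to be extremal in discrete Brascamp--Lieb inequalities~\cite{Christ13,LauNair24}. The closest quantum result is the bosonic theorem of De Palma and Trevisan~\cite{DPT21}, which has one memory. Our flag is a Harder--Narasimhan filtration~\cite{HN75}, known for set functions as the principal partition~\cite{Fujishige80}. It rests on strong subadditivity for subalgebras~\cite{GJL17}; see Ref.~\cite{Goodarzi26} for submodularity under quantum convolution. Our use of several copies generalizes the maximally entangled state of Ballester and Wehner~\cite{BW07}, and our construction of the memories is in the spirit of quantum secret sharing~\cite{Gottesman00,HM16}. The magic measure is modeled on squashed entanglement~\cite{CW04}.

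\section{Preliminary}

Throughout, $d$ is prime, logarithms are to base $d$, and all systems are finite-dimensional. A memory is an arbitrary quantum system, possibly trivial. We write $S(A|E)=S(AE)-S(E)$ for the conditional entropy and $D(\cdot\|\cdot)$ for the relative entropy.

An $n$-qudit register $A$ has phase space $V=V_A=\Z_d^{2n}$, with symplectic form $[x,y]$. The Pauli operators $w(x)$ and $w(y)$ commute iff $[x,y]=0$. We identify Pauli subgroups, up to phases, with subspaces of $V$. The symbols $\perp$ and $W^\perp$ refer to the symplectic form, and $W$ is isotropic if $W\perp W$. For subspaces $W,K$ we put
\begin{equation}
r_W(K):=\dim W-\dim(W\cap K).
\end{equation}

A stabilizer state with group $L$ is the normalized projector onto a joint eigenspace of an isotropic subspace $L$. Its entropy is $n-\dim L$. The set of these states, pure or mixed, is STAB, and $\SP$ is its convex hull. Any state $\rho$ has a stabilizer group $G_\rho=\{x:|\mathrm{Tr}[\rho\, w(x)]|=1\}$. For a subspace $W$, the channel
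\begin{equation}
\cE_W(\rho):=\frac1{|W^\perp|}\sum_{y\in W^\perp}w(y)\rho\, w(y)^\dag
\end{equation}
keeps the Pauli components of $\rho$ in $W$ and deletes the others. Hence $\cE_U\cE_W=\cE_{U\cap W}$. The mean state of Refs.~\cite{BGJ23,Bu24} is $\cM(\rho)=\cE_{G_\rho}(\rho)$. For a pure state, $\nu(\psi):=n-\dim G_\psi=S(\cM(\psi))$ is the stabilizer nullity~\cite{Beverland20}.

Given $\rho_{AE}$, we define the entropy of a subspace $W\subseteq V_A$ by
\begin{equation}\label{eq:H}
H(W|E)_\rho:=S(A|E)_{\cE_W(\rho)}-n+\dim W .
\end{equation}
To interpret it, apply a Clifford unitary so that $A=B_0B_1B_2$ and $W$ is generated by the $Z$ operators on $B_0$ and all Pauli operators on $B_1$. This is possible for every $W$. If $B_i$ has $n_i$ qudits and $X$ is the outcome of measuring $B_0$ in the computational basis, then
\begin{equation}\label{eq:normal}
H(W|E)=S(XB_1|E)+n_1 .
\end{equation}
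In particular, for isotropic $W$ this is the conditional entropy of the outcome of measuring $W$.

A Clifford channel $\Lambda:A\to B$ appends a pure stabilizer state, applies a Clifford unitary and discards some qudits. Examples are partial traces, joint measurements of commuting Pauli operators, and the quantum convolution~\cite{BGJ23}. Each Clifford channel has a subspace $W_\Lambda\subseteq V_A$ and an integer $a_\Lambda$ such that, for all $\rho_{AE}$,
\begin{equation}\label{eq:channel}
S(B|E)_{\Lambda(\rho)}=H(W_\Lambda|E)_\rho+a_\Lambda
\end{equation}
(see Lemma~\ref{lem:cliff}). A stabilizer operation is more general. It is a finite protocol of these three steps and Pauli measurements, with classical randomness and feed-forward~\cite{HHG22}.

\section{Main results}

We first state the uncertainty principle, then the optimizer theorem, and then the application to magic. The proofs are in the Appendices.

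\medskip
{\bf\textit{An exact uncertainty principle for Pauli subgroups.---}}The stabilizer group of a generic state is trivial. We therefore relax its definition and admit subgroups whose entropy per generator is small. For $t\in[0,1]$, let
\begin{equation}\label{eq:flag}
G_t(A|E):=\text{the largest subspace } W\subseteq V_A \text{ minimizing } H(W|E)-t\dim W .
\end{equation}
We call this family the stabilizer flag of $\rho_{AE}$.

\begin{thm}[\bf Uncertainty principle for stabilizer flags]\label{thm:flag}
For every state $\rho_{AEF}$, the flag is well defined and has the following properties.
\begin{enumerate}
\item[(a)] $G_s(A|E)\subseteq G_t(A|EF)$ for $s\le t$. For a trivial memory, $G_0$ is the stabilizer group of $\rho_A$.
\item[(b)] For every subspace $W$,
\begin{equation}\label{eq:layer}
H(W|E)\ge\int_0^1 r_W\big(G_t(A|E)\big)\,dt .
\end{equation}
Equality holds for $W=V$, that is, $S(A|E)=\int_0^1\big(n-\dim G_t(A|E)\big)\,dt$.
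\item[(c)] If $s+t<1$, then $G_s(A|E)\perp G_t(A|F)$.
\item[(d)] For a product state $\rho_{AE}\ot\rho'_{A'E'}$, we have $G_t(AA'|EE')=G_t(A|E)\oplus G_t(A'|E')$.
\end{enumerate}
\end{thm}

Part (c) turns approximate knowledge into exact commutation, for arbitrary states. Without memory, part (b) gives $S(\cM(\rho))-S(\rho)=\int_0^1\dim(G_t/G_0)\,dt$, a formula for the gap in the maximum entropy principle of Refs.~\cite{BGJ23,Bu24}.

{\bf Example: Quantum convolution--}
Let $\alpha,\beta\in\Z_d$ be nonzero with $\alpha^2+\beta^2=1$. The convolution of two $n$-qudit registers $A,A'$ outputs the subsystem $B$ with phase space $\{(\alpha x,\beta x):x\in V\}$~\cite{BGJ23}. For an input $\rho_{AE}\ot\rho'_{A'E'}$, parts (b) and (d) give
\begin{equation}
S(B|EE')\ge\int_0^1\Big(n-\dim\big[G_t(A|E)\cap G_t(A'|E')\big]\Big)dt\ge\max\{S(A|E),S(A'|E')\}.
\end{equation}
So the known growth of entropy under convolution~\cite{BGJ23,Bu24} is at least the misalignment of the two flags.

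\medskip
{\bf\textit{Optimality of stabilizer states for Clifford channels.---}}Put $m=2$ if $d=2$ or $d\equiv1\bmod4$, and $m=4$ if $d\equiv3\bmod4$. We write $A^N$ for $N$ copies of the register $A$. Given memories $E_1,\dots,E_k$ and $I\subseteq[k]=\{1,\dots,k\}$, let $E_I$ be the union of the memories indexed by $I$. The choice $I=\emptyset$ means no conditioning.

\begin{thm}[\bf Stabilizer optimizer theorem]\label{thm:main}
Let $N\ge1$ and $k\ge0$, and let $\rho$ be any state on $A^NE_1\cdots E_k$. There is a finite ensemble of stabilizer states $\sigma$ on $A^mM_1\cdots M_k$, where the $M_i$ are qudit registers, such that
\begin{align}
\frac1m\,\mathbb{E}_\sigma\, S(A^m|M_I)_\sigma&=\frac1N\,S(A^N|E_I)_\rho,\label{eq:in}\\
\frac1m\,\mathbb{E}_\sigma\, S(B^m|M_I)_{\Lambda^{\ot m}(\sigma)}&\le\frac1N\,S(B^N|E_I)_{\Lambda^{\ot N}(\rho)}\label{eq:out}
\end{align}
for every $I\subseteq[k]$ and every Clifford channel $\Lambda:A\to B$. If $A$ and each memory split into two parts and $\rho$ is a product across this splitting, then every $\sigma$ can be taken to be such a product.
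\end{thm}

The state $\rho$ may be entangled across all $N$ copies, and the ensemble depends on neither $\Lambda$ nor $I$. To read off sharp inequalities, fix finitely many Clifford channels $\Lambda_i:A\to B_i$, sets $I_i\subseteq[k]$, weights $c_i\ge0$, and real numbers $b_I$ of either sign. A linear entropic uncertainty relation is a lower bound on
\begin{equation}
\cF_N(\rho):=\sum_ic_i\,S(B_i^N|E_{I_i})_{\Lambda_i^{\ot N}(\rho)}+\sum_{I\subseteq[k]}b_I\,S(A^N|E_I)_\rho .
\end{equation}
Its counterpart for a subspace $K\subseteq V$ is
\begin{equation}
f_I(K):=\sum_{i:I_i=I}c_i\big(r_{W_{\Lambda_i}}(K)+a_{\Lambda_i}\big)+b_I\,(n-\dim K).
\end{equation}
Call two families $(P_I)_{I\subseteq[k]}$ and $(Q_I)_{I\subseteq[k]}$ of subspaces of $V$ an \emph{admissible pair} if both are nondecreasing in $I$, and $P_I\perp Q_J$ whenever $I\cap J=\emptyset$.

\begin{thm}[\bf Optimal constants]\label{thm:const}
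Let
\begin{equation}\label{eq:gamma}
\gamma:=\min_{(P,Q)\ \mathrm{admissible}}\ \frac12\sum_{I\subseteq[k]}\big[f_I(P_I)+f_I(Q_I)\big].
\end{equation}
Then $\cF_N(\rho)\ge N\gamma$ for all $N$, all memories and all states $\rho$. A stabilizer state attains equality whenever $m$ divides $N$. If $k=2$ and every term is conditioned on $E_1$ alone or on $E_2$ alone, then
\begin{equation}\label{eq:two}
\gamma=\min_{K\perp K'}\big[f_{\{1\}}(K)+f_{\{2\}}(K')\big],
\end{equation}
and a stabilizer state attains equality for every $N$.
\end{thm}

An optimization over unboundedly many copies and unbounded memories is thus a finite minimum on the one-copy phase space. The theorem also holds, with the same $\gamma$, for the conditional R\'enyi entropies $S_\alpha$ used in Ref.~\cite{Bu24}, provided that terms with a positive coefficient have $1/2\le\alpha\le1$ and terms with a negative coefficient have $\alpha\ge1$. Table~\ref{tab:opt} summarizes the cases.

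{\bf Example: Many bases and one memory--}
Let $X_1,\dots,X_l$ be the outcomes of measurements in arbitrary stabilizer bases, with groups $L_1,\dots,L_l$. For $c_i\ge0$ and real $b$,
\begin{equation}
\sum_ic_iS(X_i|E)\ge b\,S(A|E)+\min_{K\subseteq V}\Big[\sum_ic_i\,r_{L_i}(K)-b\,(n-\dim K)\Big],
\end{equation}
and the constant is optimal. For the $X$ and $Z$ bases with $c_1=c_2=b=1$, this is the relation of Berta et al.~\cite{Berta10}.

{\bf Example: Pauli observables and no memory--}
Let $\Lambda_i$ measure a single Pauli operator $w(x_i)$, and let $k=0$ and $b_\emptyset=0$. Then
\begin{equation}\label{eq:cover}
\gamma=\min\Big\{\sum_ic_ih_i:\ h_i\in\{0,\tfrac12,1\},\ h_i+h_j\ge1\text{ whenever }[x_i,x_j]\neq0\Big\}.
\end{equation}
Indeed, $P\perp Q$ gives the feasible point $h_i=\frac12(1_{x_i\notin P}+1_{x_i\notin Q})$. Conversely, given $h$, let $P$ be spanned by the $x_i$ with $h_i=0$, and $Q$ by those with $h_i\le1/2$. The minimum is unchanged if $h_i$ ranges over $[0,1]$~\cite{NT74}. Hence only the pairwise Maassen--Uffink relations survive on many copies. For the qutrit of the Introduction, $\gamma=2$, while one-copy stabilizer states give $3$ and the state considered there gives $4\log2\approx2.52$. So Theorem~\ref{thm:main} would be false with $m=1$.

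{\bf Example: Multipartite squashed entanglement--}
For a register divided among parties $C_1,\dots,C_l$, put $E_{\rm sq}:=\frac12\inf\big[\sum_iS(C_i|E)-S(C_1\cdots C_l|E)\big]$, where the infimum runs over all extensions of the state~\cite{AHS08,Yang09}.

\begin{prop}\label{prop:sq}
For a stabilizer state with group $G$, this infimum is attained by a stabilizer extension, and
\begin{equation}
E_{\rm sq}=\frac12\min_{G\subseteq K\subseteq G^\perp}\Big[\dim K-\sum_i\dim(K\cap V_{C_i})\Big].
\end{equation}
\end{prop}

\begin{table}[!htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
Conditioning & Optimal constant per copy & Copies that suffice\\
\hline
One memory & $\min_Kf(K)$ & $1$\\
Two separate memories & $\min_{K\perp K'}[f_{\{1\}}(K)+f_{\{2\}}(K')]$ & $1$\\
No memory & $\frac12\min_{P\perp Q}[f(P)+f(Q)]$ & $m$\\
Arbitrary groups of memories & Eq.~\eqref{eq:gamma} & $m$\\
\hline
\end{tabular}
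\caption{\label{tab:opt}Optimal constants for Clifford channels. Each is attained by a stabilizer state.}
\end{table}

{\bf\textit{The uncertainty deficit as a measure of magic.---}}For $0<t\le1/2$, define
\begin{equation}\label{eq:nut}
\nu_t(A|E):=\min_W\Big[\frac1tH(W|E)+n-\dim W\Big]=\frac1t\int_0^t\big(n-\dim G_s(A|E)\big)\,ds .
\end{equation}
Theorem~\ref{thm:flag}(c) gives $\dim G_s(A|E)+\dim G_s(A|F)\le2n$ for $s<1/2$. The sum $\nu_t(A|E)+\nu_t(A|F)$ is the average deficit in this inequality. We define the \emph{squashed magic} of a state $\rho$ on $A$ by making the deficit as small as possible:
\begin{equation}\label{eq:sq}
\cN_t(\rho):=\inf\ \frac12\sum_jp_j\big[\nu_t(A|E)_{\rho_j}+\nu_t(A|F)_{\rho_j}\big].
\end{equation}
The infimum runs over memories $E,F$ and finite ensembles $\{p_j,\rho_j\}$ on $AEF$ whose average has marginal $\rho$.

\begin{thm}[\bf Properties of squashed magic]\label{thm:magic}
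For every $0<t\le1/2$, the following hold.
\begin{enumerate}
\item[(a)] Monotonicity: $\cN_t$ is convex and does not increase under stabilizer operations, even on average over measurement outcomes.
\item[(b)] Strong superadditivity and additivity: $\cN_t(\rho_{AB})\ge\cN_t(\rho_A)+\cN_t(\rho_B)$, with equality for product states.
\item[(c)] Faithfulness: $\cN_t(\rho)\ge\min_{\sigma\in\SP}D(\rho\|\sigma)$, and $\cN_t(\rho)=0$ iff $\rho\in\SP$.
\item[(d)] Asymptotic continuity: if $\rho,\rho'$ are $n$-qudit states with $\|\rho-\rho'\|_1\le\delta^2$ and $0<\delta\le1$, then
\[
|\cN_t(\rho)-\cN_t(\rho')|\le\frac{4n\delta+g(\delta)}{t},\qquad g(\delta):=(1+\delta)\log(1+\delta)-\delta\log\delta .
\]
\item[(e)] Pure states: $\cN_t(\psi)=\min_L\big[H(L)_\psi/t+n-\dim L\big]\le\nu(\psi)$, where $L$ is isotropic and $H(L)_\psi$ is the Shannon entropy of measuring $L$.
\end{enumerate}
\end{thm}

For instance, suppose a stabilizer operation maps $\rho\ot\tau_1\ot\cdots\ot\tau_l$ to a state with marginals $\rho',\tau_1,\dots,\tau_l$. Then (a) and (b) give $\cN_t(\rho')\le\cN_t(\rho)$, however large the catalysts $\tau_i$ are and however correlated they become.

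The limit $t\to0$ has an operational meaning. Let $\hat\nu(\rho):=\min\sum_jp_j\,\nu(\psi_j)$, where the minimum is over pure-state decompositions of $\rho$. Define the \emph{qudit cost} of $\rho$ as the infimum of the rates $R$ for which there are states $\omega_N$ on at most $RN$ qudits and stabilizer operations $\Phi_N$ with $\|\Phi_N(\omega_N)-\rho^{\ot N}\|_1\to0$. The resource states $\omega_N$ are unrestricted.

\begin{thm}[\bf Single-letter formula for the qudit cost]\label{thm:cost}
For every state $\rho$,
\begin{equation}
\text{\rm qudit cost of }\rho\ =\ \lim_{t\to0}\cN_t(\rho)\ =\ \hat\nu(\rho).
\end{equation}
The cost is the same if only the average one-copy marginal of the output must converge to $\rho$.
\end{thm}

For pure targets, finite-error versions of the nullity bound appear in Ref.~\cite{Robust26}. Deriving rate bounds from superadditivity and semicontinuity follows Ref.~\cite{Ferrari23}.

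{\bf Example: Noisy $T$ states--}
Let $\ket T=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$ and $\rho_p=(1-p)\proj T+pZ\proj TZ$, with $0\le p\le p_0:=\sin^2(\pi/8)$. The state $\rho_{p_0}$ is a mixture of two stabilizer states, and $\rho_p=(1-p/p_0)\proj T+(p/p_0)\rho_{p_0}$. Every stabilizer state has infidelity at least $p_0$ with $\ket T$, so no decomposition puts more weight on stabilizer states. Hence preparing $\rho_p$ asymptotically costs exactly $1-p/p_0$ perfect $T$ states per copy. In this example the lower bound is essentially the energy bound of Coble et al.~\cite{Coble23}, whose counting of local stabilizers is a precursor of the superadditivity of $\hat\nu$.

\section{Conclusion and Discussion}

The stabilizer group of a state bounds its entropies from above~\cite{Bu24}. We have shown that the stabilizer flag bounds them from below, and that stabilizer states on two or four copies realize the lower bound. The only entropic tools are strong subadditivity and purification, so these suffice for every many-copy uncertainty relation of the form in Theorem~\ref{thm:const}. The same flag yields an additive measure of magic and the exact qudit cost of a mixed state.

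Some questions remain. Outside the case~\eqref{eq:two}, we have not determined the optimal one-copy constant, which can exceed $\gamma$. Adaptive measurements and general Pauli noise are not Clifford channels, so Theorem~\ref{thm:main} does not cover them. We have no bound on the size of the memories needed in Eq.~\eqref{eq:sq}. We also do not know whether $\cN_t$ is monotone under all completely stabilizer-preserving channels, which form a strictly larger class than stabilizer operations~\cite{HHG22}.

\appendix

\section{An exact uncertainty principle for Pauli subgroups}

We write $\pi_A$ for the projection of a composite phase space onto $V_A$.

\begin{lem}\label{lem:H}
The entropy~\eqref{eq:H} has the following properties.
\begin{enumerate}
\item[(H1)] $H(0|E)=0$, and $0\le H(W'|E)-H(W|E)\le\dim W'-\dim W$ for $W\subseteq W'$.
\item[(H2)] $H(U+W|E)+H(U\cap W|E)\le H(U|E)+H(W|E)$.
\item[(H3)] $H(W|E)-H(W|EF)$ is nonnegative and nondecreasing in $W$.
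\item[(H4)] If $\rho_{AEF}$ is pure, then $H(W|E)-H(W^\perp|F)=\dim W-n+S(F)-S(E)$.
\item[(H5)] For $W\subseteq V_A\oplus V_B$, we have $H(W|E)\ge H(W\cap V_A|E)+H(\pi_BW|AE)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $s(W)=S(\cE_W(\rho_{AE}))$, so that $H(W|E)=s(W)+\dim W-n-S(E)$.

(H1) We have $s(0)=n+S(E)$. The state $\cE_W(\rho)$ is a uniform mixture of $d^{\dim W'-\dim W}$ unitary conjugates of $\cE_{W'}(\rho)$. Hence $0\le s(W)-s(W')\le\dim W'-\dim W$.

(H2) Since $\cE_W$ is a group average, $D(\omega\|\cE_W\omega)=S(\cE_W\omega)-S(\omega)$ for every $\omega$. Data processing under $\cE_U$ gives
\[
s(W)-s(U+W)=D(\cE_{U+W}\rho\,\|\,\cE_W\rho)\ge D(\cE_U\rho\,\|\,\cE_{U\cap W}\rho)=s(U\cap W)-s(U).
\]
The dimension terms cancel.

(H3) The difference is the mutual information of $A$ and $F$ given $E$ in the state $\cE_W(\rho)$. It is nonnegative and does not increase under channels on $A$, and $\cE_W=\cE_W\cE_{W'}$ for $W\subseteq W'$.

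(H4) In the coordinates of Eq.~\eqref{eq:normal}, $H(W^\perp|F)=S(XB_2|F)+n_2$. Given $X$, the state on $B_1B_2EF$ is pure, so $S(XB_1E)=S(XB_2F)$. Finally, $n_1-n_2=\dim W-n$.

(H5) By (H2), $H(W|E)\ge H(W\cap V_A|E)+H(W+V_A|E)-H(V_A|E)$. Here $W+V_A=V_A\oplus W_B$ with $W_B=\pi_BW$. The last two terms together equal $S(B|AE)_{\cE_{W_B}(\rho)}-n_B+\dim W_B=H(W_B|AE)$, where $n_B$ is the number of qudits of $B$. By Eq.~\eqref{eq:normal}, a subspace of $V_A$ has the same entropy whether the register is taken to be $A$ or $AB$.
\end{proof}

We also use that $H(W\oplus W'|EE')=H(W|E)+H(W'|E')$ for a product state $\rho_{AE}\ot\rho'_{A'E'}$, which is immediate from the definition.

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
For real $t$, let $h^E_t(W)=H(W|E)-t\dim W$. This function is submodular by (H2). A sum of two minimizers is therefore a minimizer, and a largest minimizer $G_t$ exists.

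We need a comparison principle. Suppose that $h$ is submodular and $h-h'$ is nondecreasing. If $U$ minimizes $h$ and $W$ minimizes $h'$, then
\begin{equation}\label{eq:compare}
0\le h(U\cap W)-h(U)\le h(W)-h(U+W)\le h'(W)-h'(U+W)\le0 .
\end{equation}
So $U+W$ minimizes $h'$. If $h-h'$ is strictly increasing, equality in the third step forces $U\subseteq W$.

(a) By (H3), $h^E_s-h^{EF}_t$ is nondecreasing for $s\le t$, and the inclusion follows. By (H1) and (H2), $G_0$ consists of the $x$ with $H(\langle x\rangle|E)=0$, where $\langle x\rangle$ is the span of $x$. Without memory, this says that measuring $w(x)$ has a certain outcome.

(b) We drop $E$ from the notation. By (H1), $G_t=0$ for $t<0$ and $G_t=V$ for $t>1$. As $t$ increases, $G_t$ runs through a chain $0=Y_0\subset\dots\subset Y_q=V$, passing from $Y_{j-1}$ to $Y_j$ at a point $t_j\in[0,1]$. By continuity in $t$, both $Y_{j-1}$ and $Y_j$ minimize $h_{t_j}$. Put $W_j=W\cap Y_j$ and $e_j=\dim W_j-\dim W_{j-1}$. Since $W_j\cap Y_{j-1}=W_{j-1}$, property (H2) and the minimality of $Y_{j-1}$ give
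\[
H(W_j)-H(W_{j-1})\ge H(W_j+Y_{j-1})-H(Y_{j-1})\ge t_je_j .
\]
Both steps are equalities for $W=V$. Summing over $j$,
\[
H(W)\ge\sum_jt_je_j=\int_0^1\sum_{j:t_j>t}e_j\,dt=\int_0^1r_W(G_t)\,dt .
\]
Note also that $t\mapsto\min_Wh_t(W)$ vanishes at $0$ and is piecewise linear with slope $-\dim G_t$. This proves the equality in Eq.~\eqref{eq:nut}.

(c) Let $R$ purify $\rho_{AEF}$. By (H4), $h^E_s(W)-h^{FR}_{1-s}(W^\perp)$ does not depend on $W$. Hence $G_s(A|E)^\perp$ minimizes $h^{FR}_{1-s}$. Since $t<1-s$, the difference $h^F_t-h^{FR}_{1-s}$ is strictly increasing by (H3). The comparison principle gives $G_t(A|F)\subseteq G_s(A|E)^\perp$.

(d) For a product state, (H5) gives $h_t^{EE'}(W)\ge h^E_t(W\cap V_A)+h^{E'}_t(\pi_{A'}W)$, with equality for direct sums. So $G_t(A|E)\oplus G_t(A'|E')$ is a minimizer, and every minimizer $W$ has $\pi_{A'}W\subseteq G_t(A'|E')$. By symmetry, $\pi_AW\subseteq G_t(A|E)$.
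\end{proof}

\section{Optimality of stabilizer states for Clifford channels}

\begin{lem}\label{lem:cliff}
Every Clifford channel $\Lambda$ satisfies Eq.~\eqref{eq:channel} for some $W_\Lambda$ and $a_\Lambda$. For $\Lambda^{\ot N}$ one can take $W_\Lambda^{\oplus N}$ and $Na_\Lambda$.
\end{lem}

\begin{proof}
Let the ancilla $C$ be in a pure stabilizer state $\phi$ with group $L$. Let $U\subseteq V_A\oplus V_C$ be the preimage of $V_B$ under the Clifford unitary. Then $S(B|E)=H(U|E)_{\rho\ot\phi}-n_B$.

Put $U_0=U\cap(V_A\oplus L)$ and $W_\Lambda=\pi_AU_0$. The Pauli components of $\phi$ lie in $L$, so $\cE_U$ and $\cE_{U_0}$ agree on $\rho\ot\phi$. Hence $H(U|E)=H(U_0|E)+\dim U-\dim U_0$. Since $H(L|E)=0$, properties (H1) and (H2) give
\[
H(U_0|E)=H(U_0+L|E)=H(W_\Lambda\oplus L|E)=H(W_\Lambda|E)_\rho .
\]
This proves Eq.~\eqref{eq:channel} with $a_\Lambda=\dim U-\dim U_0-n_B$. For $\Lambda^{\ot N}$, each subspace is replaced by the direct sum of $N$ copies.
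\end{proof}

The next lemma shows that commutation is the only obstruction to distributing Pauli subgroups among memories.

\begin{lem}\label{lem:realize}
Let $(K_I)_{I\subseteq[k]}$ be subspaces of $V_A$, nondecreasing in $I$, with $K_I\perp K_J$ whenever $I\cap J=\emptyset$. There is a stabilizer state $\sigma$ on $AM_1\cdots M_k$ whose marginal on $A$ has group $K_\emptyset$, and which satisfies $H(W|M_I)_\sigma=r_W(K_I)$ for all $W$ and $I$.
\end{lem}

\begin{proof}
Fix a basis of each $K_I$. For each label $u=(I,x)$, with $x$ in the basis of $K_I$, we build a phase-space vector $v_u$ whose component on $A$ is $x$. We add qudits to the memories in two steps.
\begin{enumerate}
\item Consider each unordered pair of labels $u=(I,x)$ and $u'=(J,x')$ with $[x,x']\ne0$. By assumption there is some $i\in I\cap J$. Add a qudit to $M_i$. On it, give $v_u$ and $v_{u'}$ components with symplectic product $-[x,x']$, and give all other vectors the component $0$.
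\item For each label $u=(I,x)$ and each $i\in I$, add a qudit to $M_i$ on which only $v_u$ is nonzero.
\end{enumerate}
By step 1, the span $L$ of the $v_u$ is isotropic. Let $\sigma$ be a stabilizer state with group $L$. Its marginal on $AM_I$ is a stabilizer state with group $L_I=L\cap(V_A\oplus V_{M_I})$. A vector with label $(J,x)$ is supported on $AM_J$. By step 2, it cannot occur in a linear combination lying in $L_I$ unless $J\subseteq I$. Therefore $\pi_AL_I=\sum_{J\subseteq I}K_J=K_I$.

The state $\cE_W(\sigma_{AM_I})$ is a stabilizer state with group $L_I\cap(W\oplus V_{M_I})$. This group has dimension $\dim(W\cap K_I)+\dim(L\cap V_{M_I})$, and $L\cap V_{M_I}$ is the group of $\sigma_{M_I}$. So $S(A|M_I)_{\cE_W(\sigma)}=n-\dim(W\cap K_I)$, as required.
\end{proof}

An admissible pair need not satisfy $P_I\perp P_J$ or $Q_I\perp Q_J$. A self-dual code supplies the missing commutation.

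\begin{lem}\label{lem:double}
For every admissible pair $(P,Q)$ there is a stabilizer state $\sigma$ on $A^mM_1\cdots M_k$ such that, for all $W\subseteq V$ and $I\subseteq[k]$,
\begin{equation}\label{eq:double}
\frac1mH(W^{\oplus m}|M_I)_\sigma\le\frac12\big[r_W(P_I)+r_W(Q_I)\big],
\end{equation}
with equality for $W=V$.
\end{lem}

\begin{proof}
There is a subspace $\cC\subseteq\Z_d^m$ of dimension $m/2$ on which the dot product vanishes. For $m=2$, take the span of $(1,a)$ with $a^2=-1$. For $m=4$, take the span of $(1,0,a,b)$ and $(0,1,-b,a)$ with $a^2+b^2=-1$, an equation solvable modulo every prime.

Identify the phase space of $A^m$ with $V\ot\Z_d^m$, so that $[x\ot y,x'\ot y']=[x,x']\,(y\cdot y')$. Define
\[
K_I:=(P_I\cap Q_I)\ot\Z_d^m+(P_I+Q_I)\ot\cC .
\]
These subspaces are nondecreasing in $I$. For disjoint $I,J$ we have $P_I\perp Q_J$ and $Q_I\perp P_J$. Hence $P_I\cap Q_I\perp P_J+Q_J$, and likewise with $I$ and $J$ exchanged. Since the dot product vanishes on $\cC$, it follows that $K_I\perp K_J$. Let $\sigma$ be given by Lemma~\ref{lem:realize} for the register $A^m$.

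If $\cC'$ is a linear complement of $\cC$, then $K_I$ is the direct sum of $(P_I+Q_I)\ot\cC$ and $(P_I\cap Q_I)\ot\cC'$. Thus
\begin{align*}
\frac2m\dim(W^{\oplus m}\cap K_I)&=\dim\big(W\cap(P_I+Q_I)\big)+\dim(W\cap P_I\cap Q_I)\\
&\ge\dim(W\cap P_I)+\dim(W\cap Q_I),
\end{align*}
with equality for $W=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A^N=A_1\cdots A_N$. We apply (H5) repeatedly, once in each order of the copies:
\[
H(W^{\oplus N}|E_I)\ge\sum_jH(W_{(j)}|A_{<j}E_I),\qquad
H(W^{\oplus N}|E_I)\ge\sum_jH(W_{(j)}|A_{>j}E_I).
\]
Here $W_{(j)}$ is the copy of $W$ on $A_j$. For $W=V$ both are equalities, by the chain rule. Choose $j\in[N]$ and $t\in(0,1)$ uniformly at random, and put
\[
P_I:=G_t(A_j|A_{<j}E_I),\qquad Q_I:=G_{1-t}(A_j|A_{>j}E_I).
\]
Averaging the two inequalities and using Theorem~\ref{thm:flag}(b), we obtain
\begin{equation}\label{eq:key}
\frac1NH(W^{\oplus N}|E_I)_\rho\ge\mathbb{E}_{j,t}\ \frac12\big[r_W(P_I)+r_W(Q_I)\big],
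\end{equation}
with equality for $W=V$.

The pair $(P,Q)$ is admissible with probability one. Monotonicity in $I$ is Theorem~\ref{thm:flag}(a). For all but finitely many $t$, the subspaces $Q_J$ are unchanged when the parameter $1-t$ is lowered slightly. If $I\cap J=\emptyset$, the memories $A_{<j}E_I$ and $A_{>j}E_J$ are disjoint, so Theorem~\ref{thm:flag}(c) gives $P_I\perp Q_J$.

There are finitely many admissible pairs. Assign to each the state $\sigma$ of Lemma~\ref{lem:double}, padding the memories to a common size with qudits in the state $\ket0$. Equations~\eqref{eq:double} and~\eqref{eq:key} with $W=V$ give Eq.~\eqref{eq:in}. With $W=W_\Lambda$ they give Eq.~\eqref{eq:out}, by Lemma~\ref{lem:cliff}.

If $\rho$ is a product, Theorem~\ref{thm:flag}(d) shows that $P_I$ and $Q_I$, and hence $K_I$, are direct sums across the splitting. We then apply Lemma~\ref{lem:realize} to the two summands separately and take the tensor product. Its groups satisfy $\pi_{A^m}L_I=K_I$, which is all that the entropy computation in that lemma uses.
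\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Use Eq.~\eqref{eq:key} and Lemma~\ref{lem:cliff} for the terms with weights $c_i\ge0$, and the equality case $W=V$ for the terms with weights $b_I$. This gives
\[
\frac1N\cF_N(\rho)\ge\mathbb{E}_{j,t}\ \frac12\sum_I\big[f_I(P_I)+f_I(Q_I)\big]\ge\gamma .
\]
Lemma~\ref{lem:double}, applied to an optimal pair, gives a stabilizer state with $\cF_m(\sigma)\le m\gamma$. So $\sigma$ and its tensor powers attain equality.

In the case of two separate memories, let $\gamma'$ be the right side of Eq.~\eqref{eq:two}. An admissible pair has $P_{\{1\}}\perp Q_{\{2\}}$ and $Q_{\{1\}}\perp P_{\{2\}}$, so $\gamma\ge\gamma'$. For optimal $K\perp K'$, apply Lemma~\ref{lem:realize} with $K_\emptyset=0$, $K_{\{1\}}=K$, $K_{\{2\}}=K'$ and $K_{\{1,2\}}=V$. The resulting state has $\cF_1(\sigma)=\gamma'$. Hence $\gamma=\gamma'$, and every tensor power of $\sigma$ attains equality.

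For the remark on R\'enyi entropies, recall that $S_\alpha(B|E)$ is nonincreasing in $\alpha$, and that $S_{1/2}(B|E)=-S_\infty(B|R)$ for pure states on $BER$~\cite{Tomamichel16}. The first fact preserves the lower bound. For a stabilizer state, $\sigma_{BE}$ and $\sigma_E$ are normalized projectors, so $\sigma_{BE}\le d^{-S(B|E)}\,\openone_B\ot\sigma_E$ and $S_\infty(B|E)\ge S(B|E)$. The same bound on a stabilizer purification gives $S_{1/2}(B|E)\le S(B|E)$. All orders therefore agree on stabilizer states, and Clifford channels preserve STAB, so equality is preserved too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
Let $A=C_1\cdots C_l$, and let $\rho_{AE}$ be any extension. For $t<1$, Theorem~\ref{thm:flag}(a) and (c) give $G\subseteq G_t(A|E)\subseteq G^\perp$. Part (b), applied to each $V_{C_i}$ and to $V$, gives
\[
\sum_iS(C_i|E)-S(A|E)\ge\int_0^1\Big[\dim G_t(A|E)-\sum_i\dim\big(G_t(A|E)\cap V_{C_i}\big)\Big]dt .
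\]
This proves the lower bound. For the converse, apply Lemma~\ref{lem:realize} with $K_\emptyset=G$ and $K_{\{1\}}=K$, for an optimal $K$. The marginal on $A$ has group $G$, so conjugation by a Pauli operator turns it into the given state.
\end{proof}

\section{The uncertainty deficit as a measure of magic}

Fix $0<t\le1/2$, and write $\Delta(\rho_{AEF})=\frac12[\nu_t(A|E)+\nu_t(A|F)]$. For $s<t$ close enough to $t$, the subspaces $W=G_s(A|E)$ and $U=G_s(A|F)$ attain the minima in Eq.~\eqref{eq:nut}. Since $2s<1$, Theorem~\ref{thm:flag}(c) applies. So there are subspaces with
\begin{equation}\label{eq:orth}
W\perp U,\qquad\Delta(\rho_{AEF})=\frac{H(W|E)+H(U|F)}{2t}+n-\frac{\dim W+\dim U}2 .
\end{equation}
In particular, $\Delta\ge0$.

\begin{lem}\label{lem:meas}
Suppose a Pauli operator $w(z)$ on $A$ is measured, giving the states $\rho_b$ on $AEF$ with probabilities $q_b$. Then $\sum_bq_b\Delta(\rho_b)\le\Delta(\rho)$.
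\end{lem}

\begin{proof}
We may assume $z\neq0$. Take $W,U$ as in Eq.~\eqref{eq:orth}. Put $W'=(W\cap z^\perp)+\langle z\rangle$, and define $U'$ in the same way. Then
\[
\dim W'=\dim W-1_{z\notin W^\perp}+1_{z\notin W},
\]
and similarly for $U'$. Because $W\perp U$, the condition $z\notin W^\perp$ implies $z\notin U$, and $z\notin U^\perp$ implies $z\notin W$. Hence $\dim W'+\dim U'\ge\dim W+\dim U$.

Next, $\cE_{z^\perp}(\rho)=\sum_bq_b\rho_b$. If $\langle z\rangle\subseteq Y\subseteq z^\perp$, it follows that $\cE_Y(\rho)=\sum_bq_b\cE_Y(\rho_b)$, and the summands lie in different eigenspaces of $w(z)$. So on $AE$ the entropy of $\cE_Y(\rho)$ is the Shannon entropy of $q$ plus the average entropy of $\cE_Y(\rho_b)$. Subtract the case $Y=\langle z\rangle$ from the case $Y=W'$, and use $H(\langle z\rangle|E)_{\rho_b}=0$. Together with (H2) and (H1), this gives
\[
\sum_bq_bH(W'|E)_{\rho_b}=H(W'|E)_\rho-H(\langle z\rangle|E)_\rho\le H(W\cap z^\perp|E)_\rho\le H(W|E)_\rho .
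\]
The same holds for $U'$ and $F$. Using $W'$ and $U'$ in Eq.~\eqref{eq:nut} for every $\rho_b$ proves the claim.
\end{proof}

\begin{lem}\label{lem:lower}
For every $\rho_{AEF}$ there are states $\sigma$ and $\sigma'\in\SP$ on $A$ with
\[
\Delta(\rho_{AEF})\ge\frac1{2t}D(\rho_A\|\sigma)+\hat\nu(\sigma),\qquad\Delta(\rho_{AEF})\ge D(\rho_A\|\sigma').
\]
\end{lem}

\begin{proof}
Take $W,U$ as in Eq.~\eqref{eq:orth}, and choose maximal isotropic subspaces $L_1\subseteq W$ and $L_2\subseteq U$. Then $2\dim L_1=\dim W+\dim(W\cap W^\perp)$, and similarly for $L_2$. The subspace $L=L_1+L_2$ is isotropic. Moreover $L_1\cap L_2\subseteq W\cap U$, which lies in both $W\cap W^\perp$ and $U\cap U^\perp$. Hence $2\dim L\ge\dim W+\dim U$.

Let $R$ consist of $E$, $F$ and a purifying system. By (H1)--(H3), $H(L|R)\le H(W|E)+H(U|F)$. Therefore
\[
\Delta(\rho_{AEF})\ge\frac1{2t}H(L|R)+n-\dim L .
\]
Property (H4), with a trivial second memory, gives $H(L|R)=S(\cE_{L^\perp}\rho_A)-S(\rho_A)=D(\rho_A\|\cE_{L^\perp}\rho_A)$. The state $\sigma=\cE_{L^\perp}(\rho_A)$ is a mixture of joint eigenvectors of $L$, so $\hat\nu(\sigma)\le n-\dim L$. This proves the first bound.

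For the second, extend $L$ to an isotropic $L'$ of dimension $n$. The state $\sigma'=\cE_{L'}(\rho_A)$ is diagonal in a stabilizer basis. By (H1), $D(\rho_A\|\sigma')=H(L'|R)\le H(L|R)+n-\dim L$, and $2t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:magic}]
(e) In an ensemble for a pure state $\psi$, every member is a product of $\psi$ and a state on $EF$. So both memories may be taken trivial. Then $W=U$ in Eq.~\eqref{eq:orth}, and this minimizer is isotropic. The choice $L=G_\psi$ gives the upper bound.

(b) Consider any state on $ABEF$. Since $\dim W=\dim(W\cap V_A)+\dim\pi_BW$, property (H5), used in both orders, gives
\[
\nu_t(AB|E)\ge\nu_t(A|E)+\nu_t(B|AE),\qquad\nu_t(AB|F)\ge\nu_t(A|BF)+\nu_t(B|F).
\]
The systems $E$ and $BF$ are disjoint memories for $A$, and $AE$ and $F$ are disjoint memories for $B$. Adding the inequalities and averaging over an ensemble for $\rho_{AB}$ proves superadditivity. For product states, product ensembles and direct sums of subspaces give the reverse inequality.

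(a) Convexity follows by merging ensembles, and Clifford invariance is clear. Appending a pure stabilizer state leaves $\cN_t$ unchanged, by (b) and (e). Discarding qudits does not increase it, by (b) and $\cN_t\ge0$. For a Pauli measurement, measure every member of an ensemble for $\rho$. Conditioned on the outcome $b$, the results form an ensemble for the post-measurement state, so Lemma~\ref{lem:meas} gives monotonicity on average. Induction over the steps of a protocol and convexity complete the proof.

(c) Apply the second bound of Lemma~\ref{lem:lower} to each member of an ensemble, and use joint convexity of the relative entropy. Conversely, $\cN_t$ vanishes on $\SP$ by (e) and convexity.

(d) Encode an ensemble for $\rho$ as $\omega=\sum_jp_j\rho_j\ot\proj j_X$. By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, $\rho'$ has an extension $\omega'$ on $AEFX$ with $\frac12\|\omega-\omega'\|_1\le\|\rho-\rho'\|_1^{1/2}\le\delta$. Dephasing $X$ keeps this bound and turns $\omega'$ into an ensemble for $\rho'$.

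Let $W_j$ attain $\nu_t(A|E)_{\rho_j}$, and let $\cE$ be the channel that applies $\cE_{W_j}$ when $X=j$. Then
\[
\sum_jp_j\nu_t(A|E)_{\rho_j}=\frac1tS(A|EX)_{\cE(\omega)}+\Big(\frac1t-1\Big)\sum_jp_j(\dim W_j-n).
\]
For $\omega'$, the same expression with the same $W_j$ is an upper bound on the corresponding average. The Alicki--Fannes--Winter inequality~\cite{Winter16} states that the conditional entropy of $n$ qudits changes by at most $2n\delta+g(\delta)$ between states at trace distance at most $\delta$. The last sum changes by at most $2n\delta$. The same argument applies to $F$. Taking the infimum and exchanging $\rho$ and $\rho'$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The pure states of nullity at most $r$ lie in finitely many stabilizer code spaces and form a closed set. Hence $\{(\psi,r):\nu(\psi)\le r\le n\}$ is compact. Its convex hull is the compact set $\{(\rho,r):\hat\nu(\rho)\le r\le n\}$. So $\hat\nu$ is convex and lower semicontinuous, and a finite decomposition attains it.

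By Theorem~\ref{thm:magic}(a) and (e), $\cN_t\le\hat\nu\le n$. By Lemma~\ref{lem:lower} and convexity, there are states $\sigma_t$ with
\[
\frac1{2t}D(\rho\|\sigma_t)+\hat\nu(\sigma_t)\le\cN_t(\rho)+t .
\]
As $t\to0$, Pinsker's inequality gives $\sigma_t\to\rho$. Hence $\liminf_t\cN_t(\rho)\ge\liminf_t\hat\nu(\sigma_t)\ge\hat\nu(\rho)$. Thus $\cN_t\to\hat\nu$, and $\hat\nu$ inherits properties (a) and (b) of Theorem~\ref{thm:magic}.

For the lower bound on the cost, let $\rho^{(1)},\dots,\rho^{(N)}$ be the one-copy marginals of $\Phi_N(\omega_N)$, and let $\bar\rho_N$ be their average. Then
\[
RN\ge\hat\nu(\omega_N)\ge\hat\nu\big(\Phi_N(\omega_N)\big)\ge\sum_i\hat\nu(\rho^{(i)})\ge N\hat\nu(\bar\rho_N).
\]
If $\bar\rho_N\to\rho$, lower semicontinuity gives $R\ge\hat\nu(\rho)$.

For the upper bound, take an optimal decomposition $\rho=\sum_jp_j\psi_j$. Each $\psi_j$ is obtained by a Clifford unitary from a state $\chi_j$ on $\nu(\psi_j)$ qudits and ancillas in the state $\ket0$. Fix $\eta>0$, and let $\omega_N$ contain $\lceil N(p_j+\eta)\rceil$ copies of each $\chi_j$. Draw $j_1,\dots,j_N$ independently from $p$, and prepare $\psi_{j_1}\ot\cdots\ot\psi_{j_N}$. By the law of large numbers, the supply suffices with probability tending to one, so the trace distance to $\rho^{\ot N}$ tends to zero. The rate tends to $\hat\nu(\rho)$ as $\eta\to0$.
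\end{proof}

\end{document}
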